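\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Db}{\bar D_{\mathcal N i}}
\newcommand{\dS}{\bar d_{\mathcal N}^{a,S}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\DeclareMathOperator{\MTE}{MTE}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\PRDE}{PRDE}
\DeclareMathOperator{\PRSE}{PRSE}
\DeclareMathOperator{\PRTOT}{PRTOT}
\DeclareMathOperator{\Cov}{Cov}

\title{Policy Effects in the Spillover Roy Model:\\
A Short Proof of Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
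This paper gives a short proof of the main theorem of Trinh (2026), which
represents and identifies the direct, spillover, and total effects of a policy
under endogenous selection and network interference. At fixed covariates, the
mean potential outcome is a plane over two coordinates, exposure and the
selection disturbance. Each observed or counterfactual mean in the theorem is
obtained by evaluating this plane at the centroid of a subpopulation, and the
data reveal its height at three noncollinear points. This one observation
proves the theorem and the two identification results on which it rests. We
compute no inverse Mills ratio and dispense with the full-rank conditions that
the original proof assumes. A two-unit example shows that exogeneity across
units, which the original proof uses implicitly, cannot be omitted.
\end{abstract}

\section{Introduction}

When a program expands in a networked population, new participants receive its
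benefits and their neighbors become more exposed to it. Evaluating the
expansion requires both effects, and the task is harder when participation
depends on unobserved gains. \citet{trinh} introduces the Spillover Roy model
for this purpose. The main result there, Theorem~3, writes the direct effect of
a policy as a weighted average of marginal treatment effects, gives a formula
for the spillover effect, and concludes that both are identified and sum to the
total effect.

The original proof, the only one we know of, has several stages. Two lemmas, on
truncated normal means and on normal mixtures, lead to a selection-corrected
regression for each treatment state. The coefficients are recovered under
full-rank conditions on exposure, covariates, and the inverse Mills ratio.
These conditions are invoked in the proof and are not derived from the
assumptions. Separate conditioning arguments then deliver the marginal
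treatment effect and the direct effect. Finally, the policy weights are checked
by integration by parts, and the spillover effect is obtained by integrating a
marginal effect along a path of exposures.

This paper replaces these stages with one identity. Given the covariates, the
mean potential outcome is affine in exposure and the selection disturbance, so
its average over a subpopulation is its value at that subpopulation's centroid.
We apply this to units with a given treatment, to units with a given resistance
to treatment, and to units induced by the policy. The three applications give
the three theorems of \citet{trinh}. The rank conditions become unnecessary
because the model supplies enough centroids: the neighbors' treatments move
only the first coordinate, and the unit's instrument moves only the second.

Our argument draws on three strands of research. \emph{First}, the model, the
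estimands, and the splitting of the policy contrast into two terms are due to
\citet{trinh}, who uses exposure mappings in the sense of \citet{manski} and
\citet{aronow}. The mixture calculation inside our Lemma~\ref{lem} reproves
Trinh's Lemma~2. Marginal effects with spillovers are also identified by
\citet{chen} and \citet{wu}, in models with continuous instruments that affect
peers' choices.

\emph{Second}, the policy weights are those of \citet{hv}, and we obtain them
by the same change in the order of averaging. Treatment parameters in the
normal selection model of \citet{heckman}, without interference, are worked out
by \citet{htv}.

\emph{Third}, the closest precedents for our method concern discrete
instruments. \citet{brinch} identify a linear marginal treatment effect from
two propensity values. \citet[Sections~3--4]{kline} let mean outcomes be affine
in a monotone transformation of resistance, express subgroup means through
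subgroup averages of that transformation, and solve for the line from two such
averages. We add exposure as a second coordinate and observe that variation in
it is automatic. No result from these papers is assumed in our proofs.

Section~\ref{sec:model} sets out the model and the theorems, and
Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the whole
proof. Appendix~\ref{app:example} gives the example on exogeneity.

\section{The Spillover Roy Model}\label{sec:model}

Assumptions and theorems are numbered as in \citet{trinh}.

\subsection{General Model Setup}

Unit $i\in\{1,\dots,n\}$ has covariates $X_i$, instruments $Z_i$, a binary
treatment $D_i$, and an outcome $Y_i$. Bold letters collect variables across
units. The observed interaction matrix $\mathbf W=(w_{ij})$ has zero diagonal
and rows that sum to one. We take $\sum_j|w_{ij}|$ to be integrable, which is
automatic for fixed or nonnegative weights. We call
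$\mathbf C=(\mathbf X,\mathbf Z,\mathbf W)$ the \emph{design}.

\begin{assumption}[Exposure mapping]\label{A1}
Other units' treatments affect unit $i$ only through
$\Db=\sum_{j\ne i}w_{ij}D_j$. Its potential outcome at own treatment $d$ and
exposure $t$ is $Y_i^{(d)}(t)$, and $Y_i=Y_i^{(D_i)}(\Db)$.
\end{assumption}

\subsection{Parametric Model and Identification}

\begin{assumption}[Parametric model]\label{A2}
With $\nu_i=Z_i\alpha+X_i\beta^{(D)}$,
\[
D_i=\one\{\nu_i+\varepsilon_i^{(D)}>0\},\qquad
Y_i^{(d)}(t)=\delta^{(d)}t+X_i\beta^{(d)}+\varepsilon_i^{(d)},
\quad d\in\{0,1\}.
\]
\end{assumption}

\begin{assumption}[Instrument validity]\label{A3}
(i) The vector
$\beps_i=(\varepsilon_i^{(D)},\varepsilon_i^{(1)},\varepsilon_i^{(0)})$ is
independent of $(X_i,Z_i)$. (ii) The instrument moves the selection index:
$\nu_i$ is not almost surely equal to a function of $X_i$.
\end{assumption}

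\begin{assumption}[Normal mixture and independence across units]\label{A4}
Given $\mathbf W$, the vectors $\beps_1,\dots,\beps_n$ are independent with
common law $\sum_{g=1}^G\pi_gN(0,\Sigma_g)$. In component $g$,
$\varepsilon_i^{(D)}$ has variance one and covariance $\sigma_{dD,g}$ with
$\varepsilon_i^{(d)}$.
\end{assumption}

Put $\sigma_{dD}=\Cov(\varepsilon_i^{(d)},\varepsilon_i^{(D)})
=\sum_g\pi_g\sigma_{dD,g}$, and let $\Phi$ be the standard normal distribution
function. The \emph{resistance} $V_i=\Phi(-\varepsilon_i^{(D)})$ is uniform on
$(0,1)$, and $D_i=\one\{V_i<P_i\}$, where $P_i=\Phi(\nu_i)$.

A \emph{structure} consists of the parameters and the joint law of the design
and the disturbances. A quantity is \emph{identified} if it agrees across all
structures that satisfy the hypotheses and give the same law of
$(\mathbf Y,\mathbf D,\mathbf C)$. Statements conditional on $X_i=x$ or $V_i=v$
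hold for almost every $x$ or $v$.

For identification, we read the assumptions as making the whole design
exogenous:
\begin{equation}\label{E}
(\beps_1,\dots,\beps_n)\ \text{is independent of}\ \mathbf C. \tag{E}
\end{equation}
\citet{trinh} states exogeneity unit by unit but uses it across units twice: to
drop exposure from the conditional mean of $\varepsilon_i^{(d)}$, and to recover
counterfactual exposures from propensity scores. \citet{chen} and \citet{wu}
state joint conditions of this kind explicitly. With unit-by-unit exogeneity
alone, the identification claim of Theorem~\ref{T3} is false
(Appendix~\ref{app:example}). The formulas in Theorems~\ref{T2} and~\ref{T3} do
not require \eqref{E}, and we prove them without it.

\begin{theorem}[Identification of the Model]\label{T1}
Under Assumptions \ref{A1}--\ref{A4} and \eqref{E}, the indices $\nu_i$ and
$X_i\beta^{(d)}$ and the parameters $\delta^{(d)}$ and $\sigma_{dD}$ are
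identified for $d\in\{0,1\}$. So are $\alpha$, $\beta^{(D)}$, $\beta^{(1)}$,
and $\beta^{(0)}$, provided that no nontrivial linear combination of the
entries of $(Z_i,X_i)$ vanishes almost surely.
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:T1}.

The proviso excludes such things as a duplicated covariate, and it is implicit
in the original statement. It serves only to pass from the indices to their
coefficients.

\subsection{Causal Estimands}

\textbf{Marginal Structural Objects}

Let $m_d(t,v,x)=\E[Y_i^{(d)}(t)\mid V_i=v,X_i=x]$. The marginal treatment and
spillover effects are
\[
\MTE(t,v,x)=m_1(t,v,x)-m_0(t,v,x),\qquad
\MSE(d,t,v,x)=\partial_t\,m_d(t,v,x).
\]

\begin{theorem}[Identification of Marginal Effects]\label{T2}
Under Assumptions \ref{A1}--\ref{A4}, $\MSE(d,t,v,x)=\delta^{(d)}$ and
\[
\MTE(t,v,x)=(\delta^{(1)}-\delta^{(0)})t+x(\beta^{(1)}-\beta^{(0)})
+\E[\varepsilon_i^{(1)}-\varepsilon_i^{(0)}\mid V_i=v],
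\]
where the last term equals $-(\sigma_{1D}-\sigma_{0D})\Phi^{-1}(v)$. With
\eqref{E}, both effects are identified.
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:T2}.

\textbf{Policy-Relevant Effects}

A policy $r\in\{a,a'\}$ assigns propensities $P_i^r=P^r(Z_i,X_i)$ and leaves
resistance unchanged, so that
\[
D_i^r=\one\{V_i\le P_i^r\},\qquad
\Db^r=\sum_{j\ne i}w_{ij}D_j^r,\qquad
Y_i^r=Y_i^{(D_i^r)}(\Db^r).
\]
\citet{trinh} imposes three \emph{policy conditions}. Each $P^r$ is a known
transformation of the identified selection equation, and is therefore itself
identified. The change is monotone, $P_i^{a'}\ge P_i^a$ almost surely. The
induced share
\[
\Delta P(x)=\E[P_i^{a'}-P_i^a\mid X_i=x]
\]
is positive. We hold $(a,a')$ fixed and omit it from the arguments.

Let $S_i=D_i^{a'}-D_i^a=\one\{P_i^a<V_i\le P_i^{a'}\}$ mark the induced units,
and let $\Gamma_i=Y_i^{(1)}(\Db^a)-Y_i^{(0)}(\Db^a)$ be the gain from treatment
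at baseline exposure. The policy-relevant direct, spillover, and total effects
are
\begin{align*}
\PRDE(x)&=\E[\Gamma_i\mid S_i=1,X_i=x],\\
\PRSE(x)&=\E\bigl[Y_i^{(D_i^{a'})}(\Db^{a'})-Y_i^{(D_i^{a'})}(\Db^{a})
\bigm| X_i=x\bigr]\big/\Delta P(x),\\
\PRTOT(x)&=\E[Y_i^{a'}-Y_i^a\mid X_i=x]\big/\Delta P(x).
\end{align*}
With $F_{P^r\mid X}(v\mid x)=\Pr(P_i^r\le v\mid X_i=x)$, define the policy
weights and the mean baseline exposure of induced units by
\begin{align*}
h_{PR}(v\mid x)&=\bigl[F_{P^a\mid X}(v\mid x)-F_{P^{a'}\mid X}(v\mid x)\bigr]
\big/\Delta P(x),\\
\dS(v,x)&=\E[\Db^a\mid S_i=1,V_i=v,X_i=x].
\end{align*}
The value of $\dS$ is immaterial where $h_{PR}$ vanishes.

\begin{theorem}[Identification of Policy-Relevant Effects]\label{T3}
Under Assumptions \ref{A1}--\ref{A4} and the policy conditions,
\begin{align}
\PRDE(x)&=\int_0^1\MTE\bigl(\dS(v,x),v,x\bigr)\,h_{PR}(v\mid x)\,dv,
\label{eq:de}\\
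\PRSE(x)&=\E\bigl[\delta^{(D_i^{a'})}(\Db^{a'}-\Db^a)\bigm| X_i=x\bigr]
\big/\Delta P(x),\label{eq:se}\\
\PRTOT(x)&=\PRDE(x)+\PRSE(x).\label{eq:tot}
\end{align}
With \eqref{E}, all three effects are identified.
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:T3}.

\section{Conclusion}\label{sec:concl}

Identification in the Spillover Roy model amounts to recovering a plane from
three points in each treatment state. The network supplies two exposure levels
and the instrument supplies two levels of mean selection, so a binary
instrument is enough. Averaging the same planes over the induced units gives
the direct effect of a policy, and their slopes in exposure give its spillover
effect.

The proof also shows how little of the normal mixture is used. Suppose that the
disturbances are integrable, that $-\varepsilon_i^{(D)}$ has a known,
continuous, strictly increasing distribution function, and that
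$\E[\varepsilon_i^{(d)}\mid\varepsilon_i^{(D)}]$ is a multiple of
$\varepsilon_i^{(D)}$. The same argument then applies, with that function in
place of $\Phi$ and that multiple in place of $\sigma_{dD}$.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary Appendices}

\section{Proofs for the Identification Results}\label{app:proofs}

Write $e_i=\varepsilon_i^{(D)}=-\Phi^{-1}(V_i)$. Each theorem comes from one
choice of $H$ in the following identity.

\begin{lemma}[Centroid identity]\label{lem}
Let $R$ be independent of $\beps_i$, and let $H$ be a function of $(V_i,R)$
that includes $X_i$ among its components. For every integrable random exposure
$T$,
\[
\E[Y_i^{(d)}(T)\mid H]
=\delta^{(d)}\,\E[T\mid H]+X_i\beta^{(d)}+\sigma_{dD}\,\E[e_i\mid H].
\]
\end{lemma}

\begin{proof}
In component $g$, the centered, jointly normal variables
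$\varepsilon_i^{(d)}-\sigma_{dD,g}e_i$ and $e_i$ are uncorrelated, hence
independent. Since $e_i$ has the same law in every component,
$\E[\varepsilon_i^{(d)}f(e_i)]=\sum_g\pi_g\sigma_{dD,g}\,\E[e_if(e_i)]$ for all
bounded measurable $f$. Thus $\varepsilon_i^{(d)}-\sigma_{dD}e_i$ has mean zero
given $V_i$. By independence it has mean zero given $(V_i,R)$, and therefore
given $H$. Now apply Assumption~\ref{A2}.
\end{proof}

\subsection{Proof of Theorem 1}\label{app:T1}

The propensity $P_i=\Pr(D_i=1\mid Z_i,X_i)$ is identified, and so is
$\nu_i=\Phi^{-1}(P_i)$. The means of $e_i$ given $V_i<p$ and given $V_i>p$ are
\[
k_1(p)=-\int_0^1\Phi^{-1}(pu)\,du,\qquad
k_0(p)=-\int_0^1\Phi^{-1}\bigl(u+p(1-u)\bigr)\,du.
\]
Both decrease strictly in $p$, because both integrands increase strictly.

Fix $d$. The variable $R=(\mathbf C,\Db)$ is a function of the design and the
other units' disturbances, so it is independent of $\beps_i$ by
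Assumption~\ref{A4} and \eqref{E}. Lemma~\ref{lem} with $H=(D_i,R)$ and $T=\Db$
gives
\[
\E[Y_i\mid D_i,\Db,\mathbf C]
=\delta^{(d)}\Db+X_i\beta^{(d)}+\sigma_{dD}\,k_d(P_i)
\qquad\text{on }\{D_i=d\}.
\]
Take two structures with the same observed law, and let
$(\dot\delta,\dot\beta,\dot\sigma)$ be the difference between their values of
$(\delta^{(d)},\beta^{(d)},\sigma_{dD})$. For $t\in\{0,1\}$, the equation
\begin{equation}\label{eq:zero}
\dot\delta\,t+X_i\dot\beta+\dot\sigma\,k_d(P_i)=0
\end{equation}
holds almost surely on the event that $D_i=d$ and $D_j=t$ for all $j\ne i$,
since $\Db=t$ there. Given $\mathbf C$, this event has positive probability,
because the treatments are independent with $0<P_j<1$. The left side of
\eqref{eq:zero} depends only on $\mathbf C$, so \eqref{eq:zero} holds almost
surely for both values of $t$.

Subtracting the two cases gives $\dot\delta=0$. If $\dot\sigma\ne0$, then
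$k_d(P_i)$ is a function of $X_i$. By strict monotonicity so is $\nu_i$,
contrary to Assumption~\ref{A3}(ii). Hence $\dot\sigma=0$ and $X_i\dot\beta=0$.
Under the proviso, the indices determine their coefficients. \qed

\emph{Remark.} Assumption~\ref{A3}(ii) is the relevance condition of
\citet{trinh} in its usual formal sense \citep{hv}. It is used only to deduce
$\dot\sigma=0$ from \eqref{eq:zero}. Since $k_d(P_i)$ is an inverse Mills ratio
up to sign, the rank conditions of the original proof give $\dot\sigma=0$ at
once. All three theorems therefore also hold with those conditions in place of
Assumption~\ref{A3}(ii).

\subsection{Proof of Theorem 2}\label{app:T2}

Lemma~\ref{lem} with $R=X_i$, $H=(V_i,X_i)$, and $T=t$ gives
\[
m_d(t,v,x)=\delta^{(d)}t+x\beta^{(d)}-\sigma_{dD}\Phi^{-1}(v),
\]
whose last term, being free of $x$, is $\E[\varepsilon_i^{(d)}\mid V_i=v]$. The
formulas follow, and Theorem~\ref{T1} identifies each term. \qed

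\subsection{Proof of Theorem 3}\label{app:T3}

\textbf{Direct component}

The resistance $V_i$ is uniform and independent of $(Z_i,X_i)$. Ties therefore
have probability zero, and $S_i=\one\{P_i^a\le V_i\}-\one\{P_i^{a'}\le V_i\}$
almost surely. It follows that
\[
\E[S_i\mid X_i=x]=\Delta P(x),\qquad
\E[S_i\mid V_i=v,X_i=x]=\Delta P(x)\,h_{PR}(v\mid x).
\]
By Bayes' rule, $h_{PR}(\cdot\mid x)$ is the density of $V_i$ given $S_i=1$ and
$X_i=x$. Lemma~\ref{lem} with $R=(Z_i,X_i)$, $H=(S_i,V_i,X_i)$, and $T=\Db^a$,
applied for $d=1$ and $d=0$, gives
\[
\E[\Gamma_i\mid S_i=1,V_i=v,X_i=x]=\MTE\bigl(\dS(v,x),v,x\bigr).
\]
Integrating against that density proves \eqref{eq:de}.

\textbf{Spillover component and total effect}

By Assumption~\ref{A2}, the contrast in the definition of $\PRSE$ equals
$\delta^{(D_i^{a'})}(\Db^{a'}-\Db^a)$, which proves \eqref{eq:se}. Adding
$S_i\Gamma_i$ to this contrast gives $Y_i^{a'}-Y_i^a$. Since
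$\E[S_i\Gamma_i\mid X_i=x]=\Delta P(x)\PRDE(x)$, we obtain \eqref{eq:tot}.

\textbf{Identification}

Under \eqref{E}, the $V_j$ are independent uniforms, independent of
$\mathbf C$, so the law of $(\mathbf C,\mathbf V)$ is identified. Every
$P_j^r$, $D_j^r$, and $\bar D_{\mathcal Nj}^r$ is an identified function of
$(\mathbf C,\mathbf V)$. The right sides of \eqref{eq:de} and \eqref{eq:se}
involve only this law, these functions, the $\MTE$, and the slopes
$\delta^{(d)}$. The last two are identified by Theorems~\ref{T2} and~\ref{T1}.
Hence $\PRDE$, $\PRSE$, and their sum are identified. \qed

\section{On Exogeneity across Units}\label{app:example}

This example plays no part in the proof. It shows that \eqref{E} cannot simply
be deleted from Theorem~\ref{T3}.

Take $n=2$, $w_{12}=w_{21}=1$, and $X_i=1$. Let $Z_1,Z_2$ be fair Bernoulli
variables, let $U_1,U_2$ be uniform on $(0,1)$, and let the four outcome
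disturbances be standard normal, all mutually independent. Choose
$\beta^{(D)}=-\alpha=\Phi^{-1}(1/4)$, so that $P_i=(1+Z_i)/4$. Set
$\delta^{(1)}=1$ and $\delta^{(0)}=\beta^{(1)}=\beta^{(0)}=0$. We specify
$\varepsilon_i^{(D)}=-\Phi^{-1}(V_i)$ in two ways. Structure~A has $V_i=U_i$.
Structure~B has $V_2=U_2$ and
\[
V_1=\begin{cases}
U_1, & U_1\le 1/2,\\
(1+U_1)/2-Z_2/4, & U_1>1/2.
\end{cases}
\]
In B, the second branch is uniform on $(1/2,3/4)$ when $Z_2=1$ and on $(3/4,1)$
when $Z_2=0$. Thus $V_1$ is uniform, and it is independent of $(Z_1,V_2)$ and
the outcome disturbances. Both structures satisfy Assumptions
\ref{A1}--\ref{A4} with $G=1$ and $\Sigma_1=I_3$. They also satisfy the rank
conditions of the original proof, since $\Db$ and $Z_i$ are independent and
nondegenerate given $D_i$. They generate identical data, because they differ
only when $V_1>1/2\ge P_1$.

Now let $P_i^a=P_i$ and $P_i^{a'}=3/4$, so that $\Delta P=3/8$. For unit~1,
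$\PRDE=\E[D_2\mid S_1=1]$. In A, $S_1$ and $D_2$ are independent, and
$\PRDE=3/8$. In B, $\Pr(S_1=1\mid Z_2,U_2)=1/8+Z_2/2$, and
\[
\PRDE=\frac83\left(\frac12\cdot\frac14\cdot\frac18
+\frac12\cdot\frac12\cdot\frac58\right)=\frac{11}{24}.
\]
The direct effect is therefore not identified under unit-by-unit exogeneity
alone.

\end{document}
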